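# The Alternation Depth of Online Stochastic Optimization Under Bounded Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much offline optimization is needed to make near-optimal online decisions. It considers problems with $n$ steps and at most $K$ decisions per step. Arrivals are unaffected by the decisions, are independent or have short memory, and each changes the profit of a fixed plan by $O(1)$. Offline power is measured in levels of quantifier alternation, the first level being a general solver for NP optimization problems. The paper shows that $O(\varepsilon^{-2}\log K)$ levels let a polynomial-time policy come within $\varepsilon n$ of the best online policy, whatever the horizon. It also shows that $\Omega(1/\varepsilon)$ levels are necessary when the profit is a black box, even with two decisions and fair-coin arrivals. For fixed $K$ and $\varepsilon$, the problem therefore lies in the polynomial hierarchy, but no fixed level handles all $\varepsilon$ in the black-box model. For black-box games against nature in which the player moves $\ell$ bits, separating winning probability $1/2$ from $2^{-\delta\ell}$ takes $\Theta(1/\delta)$ levels. The upper bounds also imply that two published PSPACE-hardness results, for bounded-occurrence stochastic satisfiability and unweighted online matching, can hold only if PSPACE collapses to constantly or logarithmically many alternations respectively.

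## 1 Introduction

Many applications of online scheduling and routing come with a good offline solver and a model of future requests. Bent, Van Hentenryck, and Upfal [5] built a general framework on these two ingredients. Their expectation, consensus, and regret algorithms optimize a few sampled scenarios and combine the results into a decision. The framework rests on a thesis: when the uncertainty does not depend on the decisions, offline optimization can replace the exploration of a scenario tree.

Complexity theory seems to reject this thesis. An online problem alternates $n$ maximizations with $n$ expectations, and such problems are PSPACE-hard to solve [21] and to approximate [9]. PSPACE-hardness of approximation has even been stated for problems in which every arrival has only a constant effect on the profit [22, 6]. If so, even a proof that P = NP would leave these problems apparently intractable.

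This paper determines how far the thesis holds for problems of *bounded influence*, in which one arrival changes the profit of a fixed plan by $O(1)$ and the arrivals have short memory. No convexity is assumed, and the profit may depend on the decisions arbitrarily. A policy has *level* $k$ if it may call a solver for statements with $k$ alternating blocks of quantifiers. Level 1 includes solving sampled scenarios and solving the deterministic equivalent of an explicit scenario tree. There are two main results.

The first is that the required level does not grow with the horizon. With at most $K$ decisions per step, a polynomial-time policy of level $O(\varepsilon^{-2}\log K)$ loses at most $\varepsilon n$ against the best online policy (Theorem 1). The policy is an iterated form of consensus. It follows that, for constant $K$, these problems all have randomized polynomial-time policies with loss $\varepsilon n$ for every fixed $\varepsilon$ if and only if NP $\subseteq$ BPP.

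The second is that the level must grow with the accuracy. When the profit is a black box, every policy of level $k$ running in time $2^{o(\sqrt n)}$ loses more than $n/(240(k+5))$ on some problem with fair-coin arrivals, two decisions, and influence 1 (Theorem 2). Hence no polynomial number of offline optimizations suffices for small $\varepsilon$, however the scenarios are chosen and combined. Neither do bilevel solvers, trilevel solvers, or solvers of any fixed level. The proof constructs nearly unwinnable games that contain every short certificate of a winnable game, together with a switching lemma that allows these games to be nested.

The paper gives three applications. For black-box games against nature with an exponential gap, the two bounds match up to a constant factor (Theorem 3). Stochastic MAX-3SAT can be approximated within the polynomial hierarchy when each random variable occurs boundedly often (Corollary 2). Unweighted online matching with independent arrivals can be approximated with logarithmically many levels (Theorem 4). The last two results conflict with hardness statements in [22] and [6] unless PSPACE collapses. All the results concern computational complexity, and no claim of practical efficiency is made.

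Sections 2 and 3 present the framework and the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 contains the applications. Sections 7 and 8 discuss related work and open questions.

## 2 The Online Stochastic Framework

*The Offline Problem.* A scenario is a sequence $x=(x_1,\dots,x_n)$ of arrivals from a finite set $X$. A plan is a sequence $a=(a_1,\dots,a_n)$ with $a_t\in A_t$ and $|A_t|\le K$, where $K\ge2$. The profit is an integer $W(x,a)$ with $|W|\le B$. Constraints are folded into $W$; for instance, a decision to serve a missing request earns nothing. The offline problem maximizes $W(x,\cdot)$ for a given $x$.

*The Online Problem.* The scenario is drawn from a law $P$ with conditionals $P_t(\cdot\mid x_{<t})$. A policy chooses $a_t$ after seeing $x_1,\dots,x_t$. Let $V^*$ be the largest expected profit of a policy. It is attained by a deterministic policy, whose plan on $x$ is written $a^*(x)$. The *loss* of a policy is $V^*$ minus its expected profit.

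This benchmark differs from the clairvoyant benchmark of [5]. If the arrivals are fair coins and $W$ counts the steps with $a_t=x_{t+1}$, every policy is $(n-1)/2$ below the clairvoyant. Guarantees against clairvoyance thus need further assumptions [18].

**Definition 1 (Influence).** *A problem has influence at most $\sigma\ge1$ if there are numbers $c\ge0$ and $\theta_0,\theta_1,\ldots\in[0,1)$ such that*

1. *$|W(x,a)-W(y,a)|\le c\,|\{t:x_t\ne y_t\}|$ for all $x,y,a$;*
2. *$P_t(\cdot\mid x_{<t})$ and $P_t(\cdot\mid y_{<t})$ are within total variation distance $\theta_i$ whenever the two prefixes have positive probability and agree in their last $i$ entries;*
3. *$\kappa=\prod_i(1-\theta_i)$ is positive and $c/\kappa\le\sigma$.*

*Time Constraints.* An algorithm is given $n$ and $B$ in unary, lists of $X$ and the sets $A_t$, and a circuit computing the rational conditionals of $P$. It may evaluate $W$ and toss coins of rational bias.

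**Definition 2 (Level).** *An algorithm has level $k$ if it may also write a circuit $C$, possibly containing gates that evaluate $W$, and learn in one step whether*
$$\exists u_1\,\forall u_2\,\exists u_3\cdots\;C(u_1,\dots,u_k)=1,$$
*where the $u_i$ are bit strings. The time to write $C$ is counted.*

When $W$ is given by a circuit, this is a $\Sigma_k^p$ oracle. When $W$ can only be evaluated, we call it a *black box*.

*Properties of the Framework.* By binary search, polynomially many level-1 queries optimize any polynomial-size expression built from $W$, under any polynomial-time constraints. The expectation and consensus algorithms of [5] therefore have level 1. So do methods that solve a polynomial-size scenario tree exactly.

Independent arrivals have $\kappa=1$. A fixed hidden Markov model with positive transition and emission probabilities has $\kappa>0$ independent of $n$, because it forgets its past geometrically [4].

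For packet scheduling with at most one arrival per class and step, let a decision name a class and an arrival time. Then $c$ is the sum of the class weights. For uncapacitated routing with time windows and at most one request per step, let the vehicles execute their moves and service periods whether or not the named request exists. The number of served customers then has $c=1$.

## 3 Iterated Consensus

A *trajectory* is a sequence $x_1,a_1,\dots,x_n,a_n$. Every law $Q$ on trajectories factors into $n$ arrival conditionals and $n$ decision conditionals, each given the preceding part of the trajectory. We write $Q(x\|a)$ for the product of the former and $Q(a\|x)$ for the product of the latter. The decision conditionals define a policy. For any policy $r$, we write $r(a\|x)$ for the product of its decision probabilities.

Algorithm IC has two phases. The first takes a policy $r_0$ that gives every decision positive probability, a number $\beta>0$, and a number $N$ of rounds.

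```
ITERATE(r_0, β, N)
1  for j ← 0 … N−1
2    do Z_j ← Σ_{x,a} P(x) r_j(a‖x) exp(β W(x,a));
3       Q_j(x,a) ← P(x) r_j(a‖x) exp(β W(x,a)) / Z_j;
4       r_{j+1} ← the decision conditionals of Q_j;
5  return Q_j for a uniformly random j in 0 … N−1;
```

Lines 2–3 are a soft offline optimization. A scenario and a plan receive credit for their profit and for agreeing with the current policy. Line 4 is a consensus step: the trajectories compatible with a history vote on the next decision in proportion to their credit.

The law $Q_j$ may be optimistic, since its arrivals need not follow $P$ and may depend on earlier decisions. The second phase therefore keeps a fictitious history $g$ distributed according to $Q_j$, and makes it agree with the real arrivals as often as possible.

```
FOLLOW(Q)
1  g ← the empty history;
2  for t ← 1 … n
3    do observe x_t;  p ← P_t(· | x_{<t});  q ← Q(· | g);
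4       with probability min(1, q(x_t)/p(x_t)) set y_t ← x_t,
          otherwise draw y_t in proportion to max(q − p, 0);
5       draw a_t from Q(· | g, y_t) and execute it;
6       append y_t, a_t to g;
```

Line 4 is the maximal coupling. Given the past, $y_t$ has law $q$ and differs from $x_t$ with probability equal to the total variation distance between $p$ and $q$. Consequently $(y,a)$ has law exactly $Q$.

The laws $Q_j$ are never stored. Their conditionals are estimated on demand. A run is *$\eta$-accurate* if lines 4–5 of ITERATE use, in place of $Q_j$, a law $\tilde Q_j$ whose conditionals are all within a factor $e^{\pm\eta}$ of those of $Q_j$.

## 4 Theoretical Analysis

This section shows that a few rounds produce a profitable law that anticipates little, that such a law can be followed online, and that each round costs four levels.

**Definition 3 (Anticipation and Score).** *Let $Q$ be a law on trajectories whose scenarios lie in the support of $P$. Its anticipation and score are*
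$$I(Q)=\mathbf E_Q\ln\frac{Q(x\|a)}{P(x)},\qquad S(Q)=\beta\,\mathbf E_QW-I(Q).$$

The anticipation is the sum over $t$ of the expected relative entropy of the arrival conditional of $Q$ with respect to $P_t$. By the chain rule, $I(Q)\le \mathrm{KL}(Q\,\|\,P\cdot r)$ for every policy $r$, where $P\cdot r$ is the law $P(x)r(a\|x)$.

*Bounding the Score.* Let $L=\mathbf E_P[-\ln r_0(a^*(x)\|x)]$. If $r_0$ is uniform, then $L=\sum_t\ln|A_t|\le n\ln K$.

**Lemma 1.** *In an $\eta$-accurate run,*
$$\frac1N\sum_{j<N}\ln Z_j\ \ge\ \beta V^*-\frac LN-n\eta .$$
*Moreover, $S(Q_j)\ge\ln Z_j$ and $S(\tilde Q_j)\ge\ln Z_j-2n\eta$.*

*Proof.* We have $Q_j(x,a)=Q_j(x\|a)Q_j(a\|x)$ and $r_{j+1}(a\|x)\ge e^{-n\eta}Q_j(a\|x)$. Line 3 of ITERATE gives
$$\ln r_{j+1}(a\|x)-\ln r_j(a\|x)\ \ge\ \beta W(x,a)-\ln Z_j+\ln\frac{P(x)}{Q_j(x\|a)}-n\eta .$$
Set $a=a^*(x)$ and take the expectation over $x\sim P$. The function $x\mapsto Q_j(x\|a^*(x))$ is a probability distribution: it is generated by drawing each arrival from the conditional of $Q_j$ and answering with the optimal policy. The expected logarithmic ratio is thus a relative entropy and is nonnegative. Summing over $j$, the left side telescopes to at most $L$. This proves the first claim.

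For the others, $\tilde Q_j\le e^{2n\eta}Q_j$ pointwise, so
$$I(\tilde Q_j)\le\mathrm{KL}(\tilde Q_j\,\|\,P\cdot r_j)\le\beta\,\mathbf E_{\tilde Q_j}W-\ln Z_j+2n\eta .$$
The same computation applies to $Q_j$ without the last term. $\square$

*Bounding the Cost of Anticipation.* The next lemma converts score into online profit.

**Lemma 2.** *If the problem has influence at most $\sigma$, the expected profit of* FOLLOW$(Q)$ *is at least $S(Q)/\beta-\beta n\sigma^2/8$.*

*Proof.* Let $d_t$ be the total variation distance between $Q(\cdot\mid g)$ and $P_t(\cdot\mid y_{<t})$ at step $t$. Pinsker's inequality and Cauchy–Schwarz give $\sum_t\mathbf E\,d_t\le\sqrt{nI(Q)/2}$.

Let $i_t$ be the number of steps since the last disagreement between $x$ and $y$, measured after step $t$. Thus $i_t=0$ if $x_t\ne y_t$, and $i_t=\infty$ if there has been no disagreement. Define
$$\phi(i)=\frac1\kappa\Big(1-\prod_{m\ge i}(1-\theta_m)\Big),\qquad\phi(\infty)=\theta_\infty=0 .$$
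Then $0\le\phi\le1/\kappa$, $\;1+\phi(0)=1/\kappa$, and $\phi(i)=\theta_i/\kappa+(1-\theta_i)\phi(i+1)$.

Condition on the past, with $i_{t-1}=i$. By the triangle inequality, a disagreement at step $t$ has probability $\pi\le\theta_i+d_t$. Hence
$$\mathbf E\big[\mathbf 1\{x_t\ne y_t\}+\phi(i_t)\mid\text{past}\big]=\frac\pi\kappa+(1-\pi)\phi(i+1)\le\phi(i)+\frac{d_t}\kappa .$$
Summing over $t$, the expected number of disagreements is at most $\sqrt{nI(Q)/2}\,/\kappa$. Since $(y,a)$ has law $Q$,
$$\mathbf E\,W(x,a)\ \ge\ \mathbf E_QW-\sigma\sqrt{nI(Q)/2}\ \ge\ \mathbf E_QW-\frac{I(Q)}\beta-\frac{\beta n\sigma^2}8 .\qquad\square$$

*Bounding the Level.* We use Stockmeyer's theorem [24] in its relativized form. Let $F\ge0$ be an integer function computable in polynomial time with an oracle $O$. Then $\sum_uF(z,u)$, over strings $u$ of polynomial length, can be approximated within a factor $1+\gamma$, deterministically, in time polynomial in $|z|$ and $1/\gamma$ with a $\Sigma_2^{p,O}$ oracle.

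**Lemma 3.** *Let $r_0$ be computable in polynomial time. There is an $\eta$-accurate run for which a deterministic algorithm of level $4N$ computes any conditional of any $\tilde Q_j$, and estimates each $Z_j$ within $e^{\pm\eta}$. Its time is polynomial in the input size, $N$, $\beta$, and $1/\eta$.*

*Proof.* A conditional of $Q_j$ is a ratio of two sums of the weights $P(x)r_j(a\|x)e^{\beta W(x,a)}$, each over the trajectories extending a given history. Given an oracle for $r_j$, the weights can be scaled and rounded to integers with negligible relative error. Apply Stockmeyer's theorem, normalize, and round. This defines $\tilde Q_j$, and hence $r_{j+1}$, as deterministic functions. It also estimates $Z_j$.

Every conditional of $Q_j$ is at least $e^{-2\beta B}$ times the corresponding conditional of $P$ or $r_j$. One polynomial number of bits therefore suffices for all $N$ rounds.

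The statement "the estimate of round $j$ at history $h$ equals $v$" is decidable in polynomial time with a $\Sigma_2^p$ oracle relative to $r_j$. It thus has the form $\exists\forall\exists\,M$, where $M$ is a polynomial-time predicate with oracle $r_j$. Guess the answers of $r_j$ in the last existential block, and select one of them universally for verification. That answer is a statement of the same kind about round $j-1$, or is checked directly if $j=0$. Each round adds four blocks and polynomial time. The times add, because only one statement is verified on each branch. $\square$

*Bounding the Loss.* The three lemmas give the main result of this section.

**Theorem 1.** *Let $0<\varepsilon\le1$. Problems of influence at most $\sigma$, with at most $K$ decisions per step, have a policy of level*
$$4\,\big\lceil\sigma^2\varepsilon^{-2}\ln K\big\rceil$$
*whose loss is at most $\varepsilon n$. Its time is polynomial in the input size, $\sigma$, and $1/\varepsilon$. A deterministic algorithm with the same level and time estimates $V^*$ within $\varepsilon n$.*

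*Proof.* Take $r_0$ uniform, $\beta=4\varepsilon/\sigma^2$, $N=\lceil\sigma^2\varepsilon^{-2}\ln K\rceil$, and $\eta=\beta\varepsilon/12$. By Lemmas 1 and 2, the loss of algorithm IC is at most
$$\frac{n\ln K}{\beta N}+\frac{3n\eta}\beta+\frac{\beta n\sigma^2}8\ \le\ \frac{\varepsilon n}4+\frac{\varepsilon n}4+\frac{\varepsilon n}2 .$$
Lemma 3 gives the level and time. The same lemmas show that $\frac1{\beta N}\sum_j\ln Z_j$ is within $\varepsilon n/2$ of $V^*$; the upper bound holds because FOLLOW$(Q_j)$ is a policy. Estimating the $Z_j$ adds an error of at most $\eta/\beta$. $\square$

**Corollary 1.** *Let $W$ be given by a circuit. Randomized polynomial-time policies with loss at most $\varepsilon n$ exist for all fixed $K$, $\sigma$, and $\varepsilon$ if and only if* NP $\subseteq$ BPP.

*Proof.* If NP $\subseteq$ BPP, the whole polynomial hierarchy is in BPP [27], and the queries of Theorem 1 can be simulated with negligible error. Conversely, let $W(x,a)=n$ if $a$ satisfies a given formula, and $0$ otherwise. A policy with loss at most $n/2$ finds a satisfying assignment, if one exists, with probability at least $1/2$. $\square$

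## 5 The Level Must Grow with the Accuracy

This section proves that the nesting in Theorem 1 cannot be removed. Throughout, $b\ge8$ is a multiple of 4, and
$$w=2^b,\qquad R=w^6,\qquad\omega=2^{2b-b^2}.$$
The *width* of a DNF formula is the largest number of literals in a term. For a distribution $\mu$, we write $\mu(D)$ for the probability that $D$ is satisfied.

### 5.1 Losing Games That Look Winnable

A *table* of height 0 is a bit. A table of height $h$ has $R$ rows, each consisting of $w$ tables of height $h-1$. A table defines a game. The player picks a row, nature picks one of its entries uniformly, and play continues there. The player wins on reaching a 1. The *value* of the table is the best winning probability.

**Lemma 4.** *There are distributions $\mu$ and $\nu$ on tables of height $2b$ such that every table drawn from $\mu$ has value 1, every table drawn from $\nu$ has value at most $\omega$, and*
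$$\mu(D)\le2\,\nu(D)$$
*for every DNF $D$ of width at most $w$ in the bits of the table.*

*Proof.* Let $\mu_0$ be the bit 1. Under $\mu_h$, one uniformly chosen row consists of independent samples of $\mu_{h-1}$, and the other rows are zero. These tables have value 1.

Define $\nu_{h,j}$ for $0\le j\le h+1$ as follows. Let $\nu_{h,0}=\mu_h$, and let $\nu_{h,h+1}$ be the zero table. For $1\le j\le h$ the rows are independent. Each is zero with probability $1-\alpha$, where $\alpha=1/(8w^2)$. Otherwise it has one uniformly chosen *lucky* entry drawn from $\nu_{h-1,j-1}$, and its other entries are drawn from $\nu_{h-1,j}$, all independently. By induction and Pascal's identity, every such table has value at most $\binom hjw^{-j}$.

We claim that
$$\mu_h(D)\le\Big(1+\frac1{2w}\Big)\nu_{h,j}(D)\tag{1}$$
whenever the width of $D$ is at most $w$ and less than $2^{h+1-j}$. The lemma follows with $\mu=\mu_{2b}$ and $\nu=\nu_{2b,b}$.

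The claim is trivial for $j=0$, and also for $j=h+1$, where $D$ is constant. We prove the other cases by induction on $h$. Let $\mu'$ be the law of the nonzero row of $\mu_h$, and $\nu'$ the law of one row of $\nu_{h,j}$.

Consider first a DNF $E$ on a single row, with the same width bounds. Each term has at most one entry in which it reads $2^{h-j}$ or more bits. Write $E=\bigvee_{e=1}^wE_e$, where the terms of $E_e$ read fewer than $2^{h-j}$ bits in every entry other than $e$.

Start from $\mu'$ and change the entries one at a time, entry $e$ to $\nu_{h-1,j-1}$ and the others to $\nu_{h-1,j}$. With the remaining entries fixed, $E_e$ is a DNF to which the induction hypothesis applies. The $w$ changes together cost a factor $(1+\frac1{2w})^w<2$. The resulting law $\nu'_e$ is that of a row with lucky entry $e$, and $\nu'\ge\frac\alpha w\sum_e\nu'_e$. Thus
$$\mu'(E)\le2\sum_e\nu'_e(E)\le16w^3\,\nu'(E).\tag{2}$$

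Now consider $D$. Let $\pi_i$ be the law with row $i$ drawn from $\mu'$ and all other rows drawn independently from $\nu'$. Let $\pi$ be the average of the $\pi_i$. A sample of $\pi$ is obtained from a sample of $\mu_h$ by redrawing its zero rows from $\nu'$. A satisfied term touches at most $w$ of these rows, and they all remain zero with probability at least $1-\alpha w$. Hence
$$\pi(D)\ge\Big(1-\frac1{8w}\Big)\mu_h(D).$$

Let $D_{-i}$ consist of the terms that do not touch row $i$. Fixing the other rows and applying (2) gives
$$\pi_i(D)\le\nu_{h,j}(D_{-i})+16w^3\,\nu_{h,j}(D\wedge\neg D_{-i}).$$
If $D$ is satisfied, then $D_{-i}$ fails for at most $w$ rows $i$, namely rows touched by one fixed satisfied term. Averaging over $i$ and using $w\ge128$,
$$\pi(D)\le\Big(1+\frac{16w^4}R\Big)\nu_{h,j}(D)\le\Big(1+\frac1{8w}\Big)\nu_{h,j}(D).$$
The two bounds on $\pi(D)$ imply (1). $\square$

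### 5.2 A Switching Lemma

Consider at most $2^n$ disjoint *blocks* of variables, each holding a table of height $2b$. A *random projection* with parameter $p$ is drawn as follows. Each block $i$ receives independent tables $G_i^0\sim\nu$ and $G_i^1\sim\mu$, and is *live* with probability $p$, independently. Block $i$ is then set to $G_i^{z_i}$, where $z_i$ is a new variable if the block is live and is 0 otherwise. A DNF of width $w$ becomes a DNF of width at most $w$ in $z$.

We use Håstad's switching lemma [15], in the form stated in [20, Section 4.4]. Suppose each variable of a width-$w$ DNF is independently left free with probability $\rho$ and is otherwise set to a uniform bit. Then the restricted function has decision-tree depth at least $m$ with probability at most $(5\rho w)^m$. This lemma does not apply to our projection directly, since the bits of a table are strongly dependent.

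**Lemma 5.** *Let $p=1/(240(n+2)w^3)$. Under a random projection, a DNF $D$ of width at most $w$ becomes a decision tree of depth less than $w$, except with probability $2^{1-w}$.*

*Proof.* Let $m=(n+2)w$. Write $p=p_1p_2$ with $p_1=1/(20w)$ and $p_2=1/(12mw)$. First make each block live with probability $p_1$, and let $f(z)$ be the resulting function. Later, keep each live block with probability $p_2$. For a set $Z$ of blocks, $1_Z$ denotes its indicator vector.

*Step 1: few disjoint ways to satisfy $f$.* Let $\mathcal E$ be the event that $f(0)=0$ and there are $m$ disjoint sets $Z$ of live blocks with $f(1_Z)=1$. We show that $\Pr(\mathcal E)\le2^{-m}$.

Fix all the tables $G^0_i$, and suppose that they falsify $D$. Each block then has, with probability $p_1$, an *alternative* drawn from $\mu$. Fix the alternatives, or their absence, in all blocks except $i$.

If $\mathcal E$ holds when block $i$ has no alternative, it holds regardless of block $i$. Otherwise block $i$ must belong to exactly one of the $m$ sets, and it keeps the table $G^0_i$ when any other set is tested. In this case $\mathcal E$ holds precisely when block $i$ has an alternative satisfying a certain DNF $D'$ of width at most $w$. Indeed, $D'$ is the disjunction of the restrictions of $D$ obtained from those sets $Z\ni i$ that can be completed by $m-1$ further disjoint successful sets.

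By Lemma 4, $p_1\mu(D')\le2p_1\nu(D')$. So $\Pr(\mathcal E)$ does not decrease if block $i$ instead has, with probability $2p_1$, an alternative drawn from $\nu$. Make this change in every block in turn.

The new experiment can be generated as follows. Draw two independent samples of $\nu$ per block. Let a uniform selector bit decide which of them is $G^0_i$, and offer the other as the alternative with probability $2p_1$. Given the samples, $D$ is a DNF of width at most $w$ in the selector bits. Fixing the selectors of the blocks without an alternative is an ordinary random restriction with $\rho=2p_1$.

On $\mathcal E$, the restricted function has an input at which flipping any one of $m$ disjoint sets changes its value. Its decision-tree depth is then at least $m$. Håstad's lemma gives $\Pr(\mathcal E)\le(10p_1w)^m=2^{-m}$.

*Step 2: short certificates for sparse inputs.* Outside $\mathcal E$, there is a set $C$ of at most $mw$ live blocks such that $f$ is constant on the inputs that vanish on $C$. If $f(0)=1$, take the variables of a satisfied term. If $f(0)=0$, take the union of a maximal disjoint family of sets $Z$ with $|Z|\le w$ and $f(1_Z)=1$. If an input vanishing on $C$ satisfied a term, the positive variables of that term would extend the family.

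For each set $U$ of fewer than $w$ blocks, condition on the tables $G^1_i$ for $i\in U$, substitute them into $D$, and apply this argument to the other blocks. There are at most $2^{(n+1)w}$ such sets. So, except with probability $2^{-w}$, the following holds for every set $U$ of fewer than $w$ live blocks. There is a set $C_U$ of at most $mw$ other live blocks such that $f$ is constant on the inputs equal to 1 on $U$ and 0 on $C_U$.

*Step 3: the decision tree.* Now keep each live block with probability $p_2$ and set the others to 0. Start with $U=\emptyset$ and scan the blocks of $C_U$ that have not yet been scanned, querying those that were kept. When a query returns 1, add that block to $U$ and continue with the new $C_U$. When all of $C_U$ is known to be 0, the value of $f$ is determined.

Fix a string of $w$ answers. Up to the $w$-th query, the procedure uses at most $w$ sets $C_U$ and scans at most $mw^2$ blocks. Each newly scanned block is kept independently with probability $p_2$. A union bound over the answer strings shows that some branch makes $w$ queries with probability at most
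$$2^w\binom{mw^2}wp_2^w\le(2e\,mw\,p_2)^w\le2^{-w}.\qquad\square$$

### 5.3 Nesting the Games

A *stage* consists of a move in which the player picks one of $R$ blocks, followed by the $2b$ rounds of a table. The game with $d$ stages is a tree whose plays have
$$n=d(14b^2+6b)\le15db^2$$
bits. Nature moves $2b^2$ bits per stage, and the player moves at most $13db^2$ bits in all.

Let $G$ assign a bit to each complete play. Extend these labels upward. A block is labeled 1 if the table formed by the labels at its ends has value 1, and is labeled 0 if this value is at most $\omega$. The node that starts a stage is labeled by the OR of its $R$ blocks. Call $G$ *legal* if every block receives a label.

If the root of a legal $G$ is labeled 1, the player can always win. If it is labeled 0, every winning play must leave some block labeled 0 through an end labeled 1. The winning probability is then at most $d\omega$.

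**Lemma 6.** *Fix $k\ge1$ and let $d=k+5$. No bounded-error algorithm of level $k$, with black-box access to $G$ and running time $2^{o(b)}$, computes the root label of every legal $G$.*

*Proof.* Consider circuits of unbounded AND and OR gates whose inputs are decision trees of depth at most $w$ in the bits of $G$. We first show that, for large $b$, no such circuit with depth at most $d-1$ and at most $2^{w/2}$ gates computes the root label.

Each bottom gate is a DNF of width at most $w$, or the negation of one. Apply Lemma 5 to the blocks of the last stage. All bottom gates become decision trees of depth less than $w$, except with probability $2^{1-w/2}$. For large $b$ we have $pR\ge w^2$. Every node starting the last stage then has a live block, except with probability $2^ne^{-w^2}$.

Fix a projection with both properties. Below each such node, retain one live variable and set the others to 0. By Lemma 4, every block of the last stage is labeled, and the label of each node equals its retained variable. We obtain a circuit for $d-1$ stages whose depth is smaller by one.

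Repeating this gives a single decision tree of depth at most $w$ for one stage. On the zero input it leaves one of the $R>w$ blocks unread. Filling that block with ones gives a legal input with a different root label, a contradiction.

It remains to convert an algorithm with time $\tau\ge n$ into a circuit, in the standard way [13]. A level-$k$ query is a circuit of depth $k$ over decision trees of depth at most $\tau$. For fixed coins, acceptance is an OR over answer sequences of an AND that checks the answers. Amplification and Lautemann's argument [16] remove the coins by adding an OR over tuples of shifts, an AND over coin strings, and an OR over the shifts. The last OR merges with the OR over answers. The resulting circuit has depth at most $k+4=d-1$ and $2^{\mathrm{poly}(\tau)}\le2^{w/2}$ gates. $\square$

### 5.4 The Online Problem

The outcome of the game is very sensitive to the moves of nature. To obtain bounded influence, we let the policy report these moves itself and charge it for every false report.

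**Theorem 2.** *Fix $k\ge1$. Consider black-box problems with independent fair-coin arrivals, two decisions per step, influence 1, and profits in $[0,n]$. No policy of level $k$ with running time $2^{o(\sqrt n)}$ has loss at most*
$$\frac n{240(k+5)}$$
*on all such problems. In particular, a polynomial-time policy with loss at most $\varepsilon n$ on all of them needs level $\Omega(1/\varepsilon)$.*

*Proof.* Let $d=k+5$ and $\Delta=b^2/8$. Identify a plan $a\in\{0,1\}^n$ with a complete play of the game. Let $T$ be the set of positions belonging to nature. For a legal $G$, define
$$W(x,a)=G(a)\cdot\max\big(0,\ \Delta-|\{t\in T:a_t\ne x_t\}|\big).$$
This problem has influence 1, and one evaluation of $W$ reads one bit of $G$.

If the root is labeled 1, a policy can copy $x_t$ at the positions in $T$ and follow a winning strategy elsewhere. Thus $V^*=\Delta$.

Suppose the root is labeled 0. Fix a deterministic policy and the arrivals outside $T$. Positive profit requires a stage in which the play enters a block labeled 0 and leaves it through an end labeled 1, with fewer than $\Delta$ false reports inside that block.

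Condition on the history up to the entry into such a block, and fix a pattern $e\in\{0,1\}^{2b^2}$ of false reports. The arrivals at nature's positions in the block, added to $e$ modulo 2, are uniform bits. The policy's choices of rows form a nonanticipative strategy against these bits. So the probability of succeeding with exactly the pattern $e$ is at most $\omega$.

There are at most $2^{2b^2H(1/16)}\le2^{0.68b^2}$ patterns of weight less than $\Delta$, where $H$ is the binary entropy. Hence, for large $b$,
$$V^*\le\Delta\,d\,2^{0.68b^2}\omega\le\Delta/4.$$

Since $n/(240d)\le\Delta/2$, a policy with the stated loss earns at least $\Delta/2$ in expectation in the first case. It earns at most $\Delta/4$ in the second. Profits lie in $[0,\Delta]$, so a constant number of simulated runs determine the root label with bounded error. As $\sqrt n=\Theta(b)$, this contradicts Lemma 6. $\square$

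## 6 Applications

### 6.1 Games Against Nature

In a game against nature, a player and a fair coin produce $n$ bits in a fixed order, and a predicate of these bits decides whether the player wins. Let $\ell$ be the number of bits moved by the player. For $0<\delta\le1$, the *$\delta$-gap problem* asks to distinguish winning probability at least $1/2$ from winning probability at most $2^{-\delta\ell}$, given that $\delta\ell\ge16$.

**Theorem 3.** *The $\delta$-gap problem has a polynomial-time algorithm of level $4\lceil4/\delta\rceil$. If the predicate is a black box and $\delta\le1/(26(k+5))$, it has no bounded-error algorithm of level $k$ running in time $2^{o(\sqrt n)}$. The level required for polynomial time in the black-box model is therefore $\Theta(1/\delta)$ as $\delta\to0$.*

*Proof.* Let $W$ be the indicator of a win, and give the steps of nature a single decision. Run ITERATE with $r_0$ uniform, $\beta=\delta\ell\ln2$, $N=\lceil4/\delta\rceil$, and $\eta=1/(2n)$. Then $L=\ell\ln2$.

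If $V^*\le2^{-\delta\ell}$, every $Z_j$ is at most $1+e^\beta V^*\le2$. If $V^*\ge1/2$, Lemma 1 gives some $j$ with $\log_2Z_j\ge\delta\ell/4-1\ge3$. The estimates of Lemma 3 separate the two cases.

For the lower bound, the games of Section 5.3 with $d=k+5$ have $\delta\ell\le b^2/2$. Their winning probability is either 1 or at most $d\omega$, which is at most $2^{-b^2/2}$ for large $b$. Apply Lemma 6. $\square$

In particular, consider a public-coin interactive proof in which the prover sends $\ell\ge16/\delta$ bits and the soundness error is $2^{-\delta\ell}$, for a constant $\delta$. Its language lies in the polynomial hierarchy, however many rounds it has.

### 6.2 Stochastic Satisfiability

In MAX-SSAT, the variables of a 3CNF formula with $M$ clauses are set in a fixed order, some by a policy and the others by fair coins. The goal is to maximize the expected number of satisfied clauses.

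**Corollary 2.** *Fix $c$ and $\varepsilon>0$. On MAX-SSAT instances in which each random variable occurs in at most $c$ clauses, the optimal value can be approximated within a factor $1-\varepsilon$ in polynomial time with an oracle at a fixed level of the polynomial hierarchy. Hence this approximation is not PSPACE-hard unless* PH = PSPACE.

*Proof.* Remove the unused variables and use one step per variable. Then $n\le3M$, $K=2$, and the influence is at most $c$. A random assignment gives $V^*\ge M/2\ge n/6$. Apply Theorem 1 with $\varepsilon/12$. $\square$

Papadimitriou, Pollner, Saberi, and Wajc state that this very problem is PSPACE-hard for some constants $c$ and $\varepsilon$ [22, Lemmas 2.3 and 3.1 of the arXiv version]. By Corollary 2, those lemmas would imply PH = PSPACE. Their main hardness theorem concerns matching with polynomially bounded weights. Its statement is not contradicted here, but its proof uses those lemmas.

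Without the bound on occurrences, MAX-SSAT is PSPACE-hard to approximate within some constant factor [9]. So condition 1 of Definition 1 cannot be dropped unless PH = PSPACE. The memory condition is needed as well. Revealing each random variable as a run of identical arrivals, one per occurrence, gives $c=1$ and $n\le3M$ without changing the value.

### 6.3 Online Matching

In unweighted online Bayesian matching, the offline nodes are known in advance. The node arriving at step $t$ draws its neighborhood independently from an explicitly listed distribution, and must be matched or rejected at once. The optimal value may be far smaller than $n$, so a multiplicative bound is needed.

**Theorem 4.** *Fix $\varepsilon>0$. For unweighted online Bayesian matching with independent arrivals and input size $s$, polynomial-time algorithms of level $O(\log s)$ earn at least $(1-\varepsilon)V^*$ in expectation and approximate $V^*$ within a factor $1-\varepsilon$.*

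*Proof.* A decision is an offline node or the idle decision $\perp$. Let $W(x,a)$ count the distinct offline nodes named at a step at which they are neighbors of the arrival. Let $J(x,a)$ contain the first such step for each of these nodes. Then $W=|J|$, and
$$W(x,a)\ge W(y,a)-|\{t\in J(y,a):x_t\ne y_t\}|.$$

In FOLLOW$(Q)$, let $u_t=P_t(y_t)/Q(y_t\mid g)$. Because the arrivals are independent, the later fictitious history depends on $x_t$ only through $y_t$. So, given all of $(y,a)$, the event $x_t\ne y_t$ has probability $(1-u_t)_+$.

We have $(1-u)_+^2\le2(u-1-\ln u)$, $\;\mathbf E\,u_t\le1$, and $\sum_t\mathbf E[-\ln u_t]=I(Q)$. By Cauchy–Schwarz, the expected profit is at least
$$\mathbf E_QW-\sqrt{2I(Q)\,\mathbf E_QW}\ \ge\ \Big(1-\frac\varepsilon2\Big)\mathbf E_QW-\frac{I(Q)}\varepsilon=\frac{S(Q)}\varepsilon,$$
where we take $\varepsilon\le1$ and $\beta=\varepsilon(1-\varepsilon/2)$.

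Let $r_0$ choose $\perp$ with probability $1-1/n^2$, and otherwise a uniform offline node. We may assume that $n\ge2$ and that the optimal policy idles whenever it makes no match. Then $L\le V^*\ln(n^2K)+2/n$.

Take $N=\lceil2\varepsilon^{-2}\ln(n^2K)\rceil$ and $\eta=\varepsilon/(6n^2)$. By Lemma 1, algorithm IC earns at least $(1-\varepsilon)V^*-1/n$. Likewise, the estimate of $\frac1{\varepsilon N}\sum_j\ln Z_j$ lies between this number and $V^*+1/n$. Lemma 3 gives the level.

To remove the additive term, let $\lambda$ be the expected number of arrivals with a neighbor. Every policy earns at most $\lambda$, and the greedy policy earns at least $1-e^{-\lambda}$. If $\lambda\le\varepsilon$, these bounds settle both tasks. Otherwise $V^*\ge\varepsilon/2$, and adding empty steps until $n\ge2/\varepsilon^2$ gives $1/n\le\varepsilon V^*$. Rescaling $\varepsilon$ completes the proof. $\square$

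Braverman, Derakhshan, Pollner, Saberi, and Wajc [6] state that approximating this problem within some constant factor is PSPACE-hard. By Theorem 4, that would make every problem in PSPACE solvable in polynomial time with logarithmically many alternations. Hardness at the level of NP is unaffected: Teng and Yang [26] prove APX-hardness even for identically distributed arrivals.

## 7 Related Work

The framework and the consensus rule come from [5]. Mercier and Van Hentenryck [18] bound the loss of the expectation algorithm through an anticipatory gap, which can be linear in $n$ under Definition 1. The closest positive results are those of Cetin, Chen, and Goldberg [8] and of Zhang and Jaillet [28]. They evaluate a few gradient iterations recursively and allow general correlations, but they rely on convex problems or on rounding linear relaxations. Theorem 1 allows an arbitrary dependence on the decisions and pays for it with oracles.

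The ingredients of the upper bound have known origins. The update in ITERATE is the reward-weighted iteration of Dayan and Hinton [11], whose global convergence was studied by Štrupl et al. [25]. The telescoping argument follows Arimoto [2] and Csiszár and Tusnády [10], and Naiss and Permuter [19] developed a causal form of the Arimoto–Blahut iteration. The sequential coupling and the entropy inequalities in Lemma 2 and Theorem 4 follow Marton [17]. The treatment of memory follows Bressaud, Fernández, and Galves [7]. Here these tools are combined with approximate counting [24] to bound the number of alternations.

Games with constantly many rounds collapse to Arthur–Merlin games [3], and Drucker [12] gave a complete two-stage stochastic optimization problem for that class. Goldreich, Vadhan, and Wigderson [14] studied the limits of provers that send few bits.

The closest lower bound is that of Aiello, Goldwasser, and Håstad [1], who placed interactive proofs with unboundedly many rounds outside the polynomial hierarchy relative to an oracle. By Theorem 3, such a separation is impossible when the soundness error is $2^{-\delta\ell}$ for constant $\delta$, and the required level is instead $\Theta(1/\delta)$. The depth reduction in Section 5 follows the method of random restrictions [13, 15] and random projections [23]. Its new components are the distributions of Lemma 4 and the derivation of a switching lemma from the one-sided inequality $\mu(D)\le2\nu(D)$.

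## 8 Conclusion

Under bounded influence and short memory, the offline power needed for loss $\varepsilon n$ is governed by the accuracy and the number of decisions, and does not depend on the horizon. It is at most $O(\varepsilon^{-2}\log K)$ levels of alternation and, for black-box profits, at least $\Omega(1/\varepsilon)$. Offline optimization can therefore replace the scenario tree, but in the black-box model it must be nested, and more deeply as the accuracy increases.

Three questions remain open. The bounds match for games with an exponential gap, but leave a quadratic gap in $1/\varepsilon$ for online problems. The dependence on $K$ has no matching lower bound here. Finally, Theorem 2 is a black-box result, so a single level may still suffice for structured problems such as matching.
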